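# Approximating Minimum λ-Edge-Connected Spanning Sets in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time approximation algorithm for finding a minimum weight $\lambda$-edge-connected spanning subhypergraph of a hypergraph with nonnegative weights and hyperedges of size at most $k$. Its performance ratio is $\ln k+O(\sqrt{\ln k\,\ln\ln k})$, independently of $\lambda$ and of the number of vertices. The same bound holds for the integrality gap of the cut relaxation. To our knowledge, the best earlier ratio depending on $k$ alone was $k$. For every $\lambda$, the leading term $\ln k$ cannot be improved unless P = NP.

## 1 Introduction

A hypergraph is *$\lambda$-edge-connected* if it stays connected whenever fewer than $\lambda$ hyperedges are deleted. Given such a hypergraph with nonnegative weights on its hyperedges, we look for a minimum weight set of hyperedges that is still $\lambda$-edge-connected on the whole vertex set. Each hyperedge may be chosen at most once. For *$k$-restricted* hypergraphs, whose hyperedges have at most $k$ vertices, we call this problem $(k,\lambda)$-MSS.

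Two boundary cases are well understood. For $\lambda=1$, Baudis, Gröpl, Hougardy, Nierhoff, and Prömel [1] treat the problem as a minimum spanning set problem in a polymatroid. They prove by an exchange argument that the greedy algorithm has ratio $H(k-1)=\ln k+O(1)$, where $H(\cdot)$ denotes the harmonic number. This bound goes back to Wolsey [15] and, for set cover, to Chvátal [4]. By a result of Trevisan [13], it is asymptotically optimal. For $k=2$, that is, for graphs, ratio 2 is achievable for every $\lambda$ [9, 7]. Thus large hyperedges alone cost a logarithmic factor, and high connectivity alone costs a constant factor.

Much less was known when both are present. Zhao, Nagamochi, and Ibaraki [16] gave a primal-dual algorithm with ratio $k\,H(\lambda)$. A reduction to element connectivity, combined with iterative rounding [5, 3], gives ratio $k$. See Chekuri and Rukkanchanunt [2] for the relations between these problems. Nutov's algorithm for element connectivity with node weights [10] gives $O(\lambda\log n)$ on $n$ vertices. These algorithms also handle requirements that differ between pairs of vertices. But even for a uniform requirement, we know of no earlier ratio $o(k)$ that is independent of $\lambda$ and $n$.

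In this paper we show that $(k,\lambda)$-MSS can be approximated within $(1+o(1))\ln k$ as $k\to\infty$, uniformly in $\lambda$. Both $k$ and $\lambda$ may be part of the input. Up to lower order terms, a spanning subhypergraph that tolerates any prescribed number of failures is therefore no harder to approximate than a set cover.

The method of [1] does not extend directly. Progress towards connectivity is submodular, whereas for $\lambda=2$ the edges of a path make no pair of vertices 2-edge-connected until a last edge closes a cycle. Randomized rounding with a union bound over cuts, as used by Karger [8] for graphs, introduces a factor $\log n$. Moreover, a hypergraph can have exponentially many minimum cuts.

Our algorithm samples hyperedges according to a fractional solution, at a rate of about $\ln k$. It then completes the sample by iterative rounding. The completion pays for a hyperedge once for each of its vertices, so it could lose a factor $k$. We show that after sampling, most vertices can be removed from the remaining fractional hyperedges. The number of vertices that must stay is controlled by the number of *disjoint* violated cuts. This number is in turn controlled by a small family of cuts that is fixed before sampling.

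Several ingredients are classical. Sampling followed by a repair step is a standard approach to covering problems [12]. Trimming hyperedges to smaller ones is used, for example, in [6]. Minimal deficient sets are a basic tool in connectivity augmentation [14], and laminar families of tight cuts underlie iterative rounding [7]. The new steps are the two counting arguments in Lemmas 2 and 4. They use that all pairs of vertices have the same requirement, and we make no claim for general pairwise requirements. Our constants are not optimized, and for small $k$ the ratio $k$ remains better.

Section 2 collects the facts we need about cuts, describes two applications, and gives the lower bound. Section 3 states the algorithm, and Section 4 analyzes it.

## 2 Cut Functions and Applications

Let $\mathcal H=(V,H)$ be a $\lambda$-edge-connected hypergraph with $|V|\ge2$ and rational weights $w\ge 0$. Parallel hyperedges are allowed. A set $h\subseteq V$ *crosses* $S\subseteq V$ if it meets both $S$ and $V\setminus S$. For $X\subseteq H$, let $d_X(S)$ be the number of hyperedges of $X$ that cross $S$. For a nonnegative vector $u$ indexed by hyperedges, let $d_u(S)$ be the sum of $u_h$ over all $h$ that cross $S$.

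These cut functions are symmetric and submodular. Hence, for all $A,B\subseteq V$,

$$d_u(A\cap B)+d_u(A\cup B)\le d_u(A)+d_u(B),\tag{1}$$

$$d_u(A\setminus B)+d_u(B\setminus A)\le d_u(A)+d_u(B).\tag{2}$$

The *cut relaxation* of our problem is:

$$\begin{array}{rl}\text{Minimize}&\sum_{h\in H}w(h)\,x_h\\ \text{such that}&d_x(S)\ge\lambda\quad\text{for all }\emptyset\ne S\subsetneq V,\\ &0\le x_h\le1\quad\text{for all }h\in H.\end{array}$$

Its value is denoted by LP and is a lower bound on the optimum. Minimum cuts in hypergraphs can be found by network flows, so the relaxation can be solved in polynomial time.

The *incidence graph* of $\mathcal H$ has node set $V\cup H$ and an edge $hv$ whenever $v\in h$. Call a set of its edges *feasible* if it contains, between any two nodes of $V$, $\lambda$ paths that pairwise share no edge and no node of $H$. We use the following special case of the element connectivity theorem of Fleischer, Jain, and Williamson [5]; see also [3].

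**Proposition ([5]).** *Given nonnegative costs $c$ on the edges of the incidence graph, one can find in polynomial time a feasible edge set whose cost is at most $2\sum_e c_ey_e$ for every vector $0\le y\le1$ with the following property. For every partition $(A,Z,B)$ of the nodes such that $Z\subseteq H$ and both $A$ and $B$ meet $V$,*

$$\sum_{e\text{ between }A\text{ and }B}y_e\ \ge\ \lambda-|Z|.\tag{3}$$

Our result needs the bound $|h|\le k$ only for hyperedges of positive weight. It therefore applies to *connectivity augmentation*: an arbitrary hypergraph is given for free and has to be made $\lambda$-edge-connected by buying hyperedges of size at most $k$ from a weighted list.

It also applies to *Steiner networks* with weights on the Steiner vertices, provided these vertices are pairwise nonadjacent and have degree at most $k$. Each Steiner vertex becomes the hyperedge of its neighbors. A solution keeps the terminals connected after the failure of any $\lambda-1$ Steiner vertices or edges between terminals.

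For the lower bound, take a set cover instance with sets of size at most $k-1$. As in [1], add a common new vertex $r$ to all sets. In addition, join $r$ to each element by $\lambda-1$ parallel edges of weight zero. Together with these edges, a collection of sets is $\lambda$-edge-connected exactly if it is a cover. Trevisan [13] showed that set cover with sets of size at most $b$ cannot be approximated within $\ln b-O(\ln\ln b)$ unless P = NP. So, for every $\lambda\ge1$, the same holds for $(k,\lambda)$-MSS and the ratio $\ln k-O(\ln\ln k)$.

## 3 The Rounding Algorithm

Let $k\ge2$, and choose integers $\alpha,\beta\ge2$ with

$$\alpha-\frac{\alpha}{\beta}-\beta\ln\alpha\ \ge\ 1+\ln(2k).\tag{4}$$

This implies $\alpha>\beta$. The parameter $\beta$ enters only the analysis and the derandomization.

> SAMPLE AND COMPLETE $(V,H,w,\lambda)$
>
> 1. Compute an optimum solution $x$ of the cut relaxation with $x_h=1$ whenever $w(h)=0$.
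> 2. Let $F\leftarrow\{h\mid x_h\ge1/\alpha\}$ and $L\leftarrow H\setminus F$.
> 3. Form $R\subseteq L$ by taking each $h\in L$ independently with probability $\alpha x_h$.
> 4. Give the edge $hv$ of the incidence graph cost $0$ if $h\in F\cup R$, and cost $w(h)$ otherwise. Compute a feasible edge set $J$ by the Proposition.
> 5. Output $\mathrm{ALG}\leftarrow F\cup R\cup\{h\mid h\text{ is incident with an edge of }J\}$.

The output is $\lambda$-edge-connected. Indeed, for $\emptyset\neq S\subsetneq V$, the $\lambda$ paths in $J$ from a vertex of $S$ to a vertex of $V\setminus S$ pass through $\lambda$ different hyperedges that cross $S$.

**Theorem 1.** *Let $(V,H)$ be a $\lambda$-edge-connected hypergraph with nonnegative weights, in which every hyperedge of positive weight has at most $k$ vertices. If (4) holds, then*

$$\mathbb E\,[w(\mathrm{ALG})]\ \le\ \Big(\alpha+\frac{12\alpha}{\beta-1}+4\beta+4\Big)\cdot\mathrm{LP}.$$

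*A set $R$ for which $w(\mathrm{ALG})$ satisfies this bound can be found in deterministic polynomial time. For suitable $\alpha$ and $\beta$, the factor is $\ln k+O(\sqrt{\ln k\,\ln\ln k})$ as $k\to\infty$, with an absolute implied constant.*

For the last assertion, put $\sigma:=\sqrt{\ln k\,\ln\ln k}$ and take

$$\beta:=\big\lceil\sqrt{\ln k/\ln\ln k}\,\big\rceil,\qquad\alpha:=\lceil\ln k+3\sigma\rceil .$$

Both $\alpha/\beta$ and $\beta\ln\alpha$ are $(1+o(1))\sigma$. So (4) holds for large $k$, and the factor is $\ln k+O(\sigma)$. For the finitely many other $k$, take $\beta=2$ and a large constant $\alpha$.

## 4 Analysis

Number $L=\{h_1,\dots,h_m\}$ so that $w(h_1)\ge\dots\ge w(h_m)$, and put $P_i:=\{h_1,\dots,h_i\}$. All hyperedges in $L$ have positive weight and hence at most $k$ vertices. Fix a vertex $r\in V$. Except where probabilities are mentioned, $R$ is an arbitrary subset of $L$.

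**Trimming.** We construct a fractional solution for Step 4. The algorithm never has to compute it.

Let $u_h:=1$ for $h\in F\cup R$ and $u_h:=\beta x_h$ for $h\in L\setminus R$. Then $x\le u\le1$, and $u_h\ge\beta x_h$ for all $h\in L$.

A *trimming* of $h$ distributes $u_h$ among the subsets of $h$. It consists of numbers $z_{h,g}\ge0$, $g\subseteq h$, with sum $u_h$, and its *size* is $\sum_g|g|\,z_{h,g}$. Given a trimming of every hyperedge, let $d_z(S)$ be the sum of all $z_{h,g}$ for which $g$ crosses $S$. This function satisfies (1) and (2).

Start with $z_{h,h}=u_h$ for all $h$, so that

$$d_z(S)\ge\lambda\qquad\text{for all }\emptyset\ne S\subsetneq V.\tag{5}$$

In round $i=1,\dots,m$, if $h_i\notin R$, replace the trimming of $h_i$ by one of minimum size among those that preserve (5). The minimum exists by compactness, and we denote it by $s_{h_i}$. If $h_i\in R$, change nothing and put $s_{h_i}:=0$. Each hyperedge is untrimmed before its own round, so no value $d_z(S)$ ever increases.

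**Lemma 1.** $\displaystyle w(\mathrm{ALG})\le w(F)+w(R)+2\sum_{h\in L}w(h)\,s_h$.

*Proof.* For the final $z$, let $y_{hv}:=\sum_{g\ni v}z_{h,g}\le1$. The cost of $y$ is $\sum_{h\in L}w(h)s_h$.

Let $(A,Z,B)$ be as in the Proposition and put $S:=A\cap V$. A hyperedge in $Z$ contributes at most $1$ to $d_z(S)$. A hyperedge $h\in A$ contributes at most $\sum_{v\in h\cap B}y_{hv}$, since every $g$ that crosses $S$ has a vertex in $B$. The case $h\in B$ is symmetric. Thus (5) implies (3).

Hence $J$ costs at most $2\sum_{h\in L}w(h)s_h$. Every $h\in\mathrm{ALG}\setminus(F\cup R)$ contributes at least $w(h)$ to the cost of $J$. ∎

We bound the sizes on each prefix of $L$ separately. Until the end of Lemma 4, fix $i$ and write $P:=P_i$ and $Q:=R\cap P$. Define

$$q(S):=\lambda-d_F(S)-\beta\sum_{h\in L\setminus P,\ h\text{ crosses }S}x_h .$$

This function does not depend on $R$. By (2),

$$q(A)+q(B)\le q(A\setminus B)+q(B\setminus A)\qquad\text{for all }A,B\subseteq V.\tag{6}$$

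Call a nonempty set $T\subseteq V\setminus\{r\}$ *deficient* if $d_Q(T)<q(T)$. Its *level* is

$$\ell(T):=\max\{\lceil q(C)\rceil\mid\emptyset\ne C\subseteq T\}.$$

Levels of deficient sets are positive integers and are monotone under inclusion.

We need one identity for laminar families. Let $\mathcal T$ be a laminar family of nonempty sets, viewed as a forest under inclusion, and let $\varphi:\mathcal T\to\mathbb R_{\ge0}$ be monotone. Let $\varphi^-(T)$ be the largest value of $\varphi$ on a child of $T$, or $0$ if $T$ has no child. For $t>0$, let $N_\varphi(t)$ be the number of minimal members of $\{T\in\mathcal T\mid\varphi(T)\ge t\}$. This is also the largest number of pairwise disjoint members with $\varphi\ge t$, so $N_\varphi$ is nonincreasing. A set $T$ is such a minimal member exactly if $\varphi^-(T)<t\le\varphi(T)$. Therefore

$$\int_0^\infty N_\varphi(t)\,dt=\sum_{T\in\mathcal T}\big(\varphi(T)-\varphi^-(T)\big).\tag{7}$$

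If $\varphi$ is integer valued, the left side equals the sum of $N_\varphi(\theta)$ over all integers $\theta\ge1$.

**Lemma 2.** *There is a laminar family $\mathcal T$ of deficient sets such that*

$$\sum_{h\in P}s_h\ \le\ 2\beta\,x(P)+\sum_{\theta\ge1}N_\ell(\theta).$$

*Proof.* Consider $z$ after round $i$. Call a nonempty set $S\subseteq V\setminus\{r\}$ *tight* if $d_z(S)=\lambda$. Suppose two tight sets intersect and neither contains the other. Their union misses $r$, so (1), (2), and (5) show that their intersection and both differences are tight.

Consequently, each vertex $v$ that lies in a tight set lies in a unique smallest one, $T(v)$. The sets $T(v)$ form a laminar family. Otherwise some $T(v)$ and $T(v')$ intersect without being nested. Then $v\notin T(v')$, and $T(v)\setminus T(v')$ is a smaller tight set containing $v$.

A *piece* is a pair $(h,g)$ with $h\in P\setminus R$, $|g|\ge3$, and $z_{h,g}>0$. Let $(h,g)$ be a piece and $v\in g$. In the round of $h$, moving a small amount from $g$ to $g\setminus\{v\}$ would have reduced the size. So some set that was tight at the end of that round is crossed by $g$ but not by $g\setminus\{v\}$. This set is still tight, and it meets $g$ either in $\{v\}$ or in $g\setminus\{v\}$.

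Call $v$ *isolated in $g$* if some tight set meets $g$ in exactly $\{v\}$. At most one vertex of $g$ is not isolated. Indeed, if $v\neq v'$ were two such vertices, there would be tight sets $W,W'$ with $W\cap g=g\setminus\{v\}$ and $W'\cap g=g\setminus\{v'\}$. They are not nested, and they intersect because $|g|\ge3$. Then $W'\setminus W$ is tight and isolates $v$.

Let $\mathcal T$ consist of the sets $T(v)$ for which $v$ is isolated in some piece. Each member of $\mathcal T$ is crossed by a piece. The hyperedges of $F$, $Q$, and $L\setminus P$ are still untrimmed, so $d_z(T)=\lambda$ gives

$$0<\sum_{\text{pieces }(h,g):\ g\text{ crosses }T}z_{h,g}\ \le\ q(T)-d_Q(T)\qquad\text{for }T\in\mathcal T.\tag{8}$$

In particular, all members of $\mathcal T$ are deficient.

Link every nonminimal member of $\mathcal T$ to one of its children of largest level. This partitions the forest into paths. Call the largest set of each path its *top*. The right side of (7) telescopes along the paths, so

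$$\sum_{\text{tops }U}\ell(U)=\sum_{\theta\ge1}N_\ell(\theta).\tag{9}$$

We claim that for every piece $(h,g)$, the set $g$ crosses at least $|g|-2$ tops. For an isolated vertex $v$ of $g$ we have $T(v)\cap g=\{v\}$. These sets $T(v)$ are therefore pairwise disjoint and lie on different paths. This yields at least $|g|-1$ different tops $U(v)\supseteq T(v)$. Each of them is crossed by $g$ unless it contains $g$.

Suppose that two of them contain $g$. Then they are nested, say $U(v')\subsetneq U(v)$. Since $U(v')$ is tight and contains $v$, we have $T(v)\subseteq U(v')\subsetneq U(v)$. So $U(v')$ lies on the path of $T(v)$, a contradiction. This proves the claim.

By the claim and (8),

$$\sum_{h\in P}s_h\ \le\ 2\sum_{h\in P\setminus R}u_h+\sum_{\text{pieces }(h,g)}(|g|-2)\,z_{h,g}\ \le\ 2\beta\,x(P)+\sum_{\text{tops }U}q(U).$$

Now use $q(U)\le\ell(U)$ and (9). ∎

**Cores.** The family $\mathcal T$ depends on the sample, so we compare it with sets that do not. For an integer $j\ge1$, a *$j$-core* is an inclusion-minimal nonempty set $C\subseteq V\setminus\{r\}$ with $q(C)>j-1$. Different $j$-cores are disjoint: if two of them intersected, (6) would give $q>j-1$ on one of their differences.

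A $j$-core $C$ is *poor* if $d_Q(C)\le\beta j$. Let

$$B_i:=\sum_{j\ge1}j\cdot(\text{number of poor }j\text{-cores}).$$

**Lemma 3.** *For the random set $R$ of Step 3, $\ \mathbb E[B_i]\le2\,x(P)$.*

*Proof.* Let $C$ be a $j$-core. The integer $p:=\lambda-d_F(C)$ satisfies $p\ge q(C)>j-1$, so $p\ge j$. Since $d_x(C)\ge\lambda$ and $x\le1$, the hyperedges of $L$ that cross $C$ have total $x$-value at least $p$. Those in $L\setminus P$ account for exactly $(p-q(C))/\beta$. Hence

$$\sum_{h\in P,\ h\text{ crosses }C}x_h\ \ge\ p-\frac{p-j+1}{\beta}\ \ge\ j-\frac1\beta\ \ge\ \Big(1-\frac1\beta\Big)j.\tag{10}$$

A hyperedge of $P$ meets at most $k$ of the $j$-cores. As $\beta\ge2$, it follows that there are at most $2k\,x(P)/j$ of them.

The variable $X:=d_Q(C)$ is a sum of independent indicators. By (10), its mean $\mu$ is at least $(\alpha-\alpha/\beta)j$. Markov's inequality and (4) give

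$$\Pr[X\le\beta j]\ \le\ \alpha^{\beta j}\,\mathbb E[\alpha^{-X}]\ \le\ \alpha^{\beta j}e^{-(1-1/\alpha)\mu}\ \le\ e^{-j(\alpha-\alpha/\beta-1-\beta\ln\alpha)}\ \le\ (2k)^{-j}.$$

Thus $\mathbb E[B_i]\le2k\,x(P)\sum_{j\ge1}(2k)^{-j}\le2\,x(P)$. ∎

A deficient set of level $j$ contains a $j$-core. If that core is not poor, the set must contain many sampled hyperedges entirely, and this limits the number of disjoint sets of this kind. Applying this argument to each level separately would lose a factor $\log\lambda$. The next lemma treats all levels together.

**Lemma 4.** *For every laminar family $\mathcal T$ of deficient sets,*

$$\sum_{\theta\ge1}N_\ell(\theta)\ \le\ B_i+\frac{6\,|Q|}{\beta-1}.$$

*Proof.* We first show that if two disjoint deficient sets $A$ and $A'$ both cross a $j$-core $C$, then

$$\ell(A)+\ell(A')\ge j.\tag{11}$$

The sets $A\cap C$, $A\setminus C$, $A'\cap C$, and $A'\setminus C$ are nonempty. From (6) and $q(A)>0$ we obtain

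$$q(C\setminus A)\ \ge\ q(C)+q(A)-q(A\setminus C)\ >\ q(C)-\ell(A),$$

and likewise for $A'$. Applying (6) to $C\setminus A$ and $C\setminus A'$ gives

$$q(C\setminus A)+q(C\setminus A')\ \le\ q(C\cap A')+q(C\cap A)\ \le\ \ell(A')+\ell(A).$$

Together these yield $\ell(A)+\ell(A')>q(C)>j-1$. Levels are integers, so (11) follows.

If $h\in Q$ is contained in a member of $\mathcal T$, call the smallest such member its *home* $T_h$. Put $\gamma:=(\beta-1)/2$. We claim that every $T\in\mathcal T$, with $j:=\ell(T)$, has at least one of the following properties.

- **(a)** $T$ contains a poor $j$-core.
- **(b)** At least $\gamma j$ hyperedges $h\in Q$ satisfy $h\subseteq T$ and $\ell(T_h)\ge j/2$.
- **(c)** At least $\gamma j$ hyperedges of $Q$ have their homes on a single chain of members of $\mathcal T$ contained in $T$.

Choose a $j$-core $C\subseteq T$ and suppose that it is not poor. More than $\beta j$ hyperedges of $Q$ cross $C$, while fewer than $q(T)\le j$ cross $T$. So more than $2\gamma j$ hyperedges of $Q$ cross $C$ and lie inside $T$. Their homes are contained in $T$ and cross $C$. By (11), no two of these homes of level less than $j/2$ are disjoint, so those homes form a chain. Hence (b) or (c) holds.

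The sum in the lemma counts the pairs $(\theta,T)$ in which $T$ is minimal among the members of level at least $\theta$. For fixed $\theta$, these sets $T$ are pairwise disjoint. We count the pairs according to the property of $T$.

*Property (a).* Charge $(\theta,T)$ to a poor $\ell(T)$-core inside $T$. A poor $j$-core is charged at most once for each $\theta$, and only for $\theta\le j$. So there are at most $B_i$ such pairs.

*Property (b).* Let each hyperedge $h$ described in (b) pay $1/\ell(T_h)$ to $(\theta,T)$. Since $\ell(T_h)\le\ell(T)$, the pair receives at least $\gamma$. A hyperedge pays at most once for each $\theta$, and only when $\theta\le\ell(T)\le2\ell(T_h)$. It therefore pays at most $2$ in total, and there are at most $2|Q|/\gamma$ such pairs.

*Property (c).* Let $\eta(T)$ be the largest number of hyperedges of $Q$ whose homes lie on one chain of members contained in $T$. The function $\eta$ is monotone, and $\eta(T)-\eta^-(T)$ is the number of hyperedges with home $T$. For given $\theta$, the sets in question are disjoint and satisfy $\eta(T)\ge\gamma\theta$. By (7), the number of such pairs is at most

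$$\sum_{\theta\ge1}N_\eta(\gamma\theta)\ \le\ \frac1\gamma\int_0^\infty N_\eta(t)\,dt\ \le\ \frac{|Q|}{\gamma}.$$

The three bounds add up to $B_i+3|Q|/\gamma$. ∎

**The performance ratio.** Lemmas 2 and 4 show that, for every $i$ and every $R$,

$$\sum_{h\in P_i}s_h\ \le\ 2\beta\,x(P_i)+\frac{6\,|R\cap P_i|}{\beta-1}+B_i .$$

Let $\Delta_i:=w(h_i)-w(h_{i+1})\ge0$, where $w(h_{m+1}):=0$. Then $w(h)$ is the sum of $\Delta_i$ over all $i$ with $h\in P_i$. Multiply the last inequality by $\Delta_i$, sum over $i$, and apply Lemma 1. This gives $w(\mathrm{ALG})\le\Psi(R)$, where

$$\Psi(R):=w(F)+\Big(1+\frac{12}{\beta-1}\Big)w(R)+4\beta\sum_{h\in L}w(h)x_h+2\sum_{i=1}^m\Delta_iB_i .$$

Write $W:=\sum_{h\in L}w(h)x_h\le\mathrm{LP}$. Then

$$\begin{aligned}
w(F)&\le\alpha\,(\mathrm{LP}-W)&&\text{by Step 2,}\\
\mathbb E[w(R)]&=\alpha W&&\text{by Step 3,}\\
\mathbb E\Big[\sum_i\Delta_iB_i\Big]&\le2\sum_i\Delta_i\,x(P_i)=2W&&\text{by Lemma 3.}
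\end{aligned}$$

Therefore

$$\mathbb E[w(\mathrm{ALG})]\ \le\ \mathbb E[\Psi(R)]\ \le\ \Big(\alpha+\frac{12\alpha}{\beta-1}+4\beta+4\Big)\cdot\mathrm{LP}.$$

**Derandomization.** It remains to find a set $R$ for which $\Psi(R)$ is at most its expectation. Cores exist only for $j\le\lambda\le|H|$, and for each $i$ and $j$ there are fewer than $|V|$ of them.

They can be computed in polynomial time. The function $\lambda-q$ is a hypergraph cut function. So we can test whether a set $U\subseteq V\setminus\{r\}$ contains a nonempty set with $q>j-1$ by computing, for each $v\in U$, a minimum cut between $v$ and $V\setminus U$. If the test succeeds, delete vertices from $U$ as long as some deletion keeps it successful. What remains is a $j$-core. Since the $j$-cores are disjoint, we find all of them by repeating this on the vertices of $V\setminus\{r\}$ outside the cores already found.

Suppose now that membership in $R$ has been decided for some hyperedges. The conditional probability that a given core is poor is a tail probability of a sum of independent indicators, and dynamic programming computes it exactly. So the conditional expectation of $\Psi$ is computable in polynomial time. By the method of conditional probabilities [11], we decide $h_1,\dots,h_m$ in turn without increasing it. The resulting set $R$ gives a solution within the stated bound, which completes the proof of Theorem 1. ∎

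## References

1. Gregor Baudis, Clemens Gröpl, Stefan Hougardy, Till Nierhoff, and Hans Jürgen Prömel. Approximating minimum spanning sets in hypergraphs and polymatroids. Technical report, Humboldt-Universität zu Berlin, 2000.
2. Chandra Chekuri and Thapanapong Rukkanchanunt. A note on the survivable network design problem. arXiv:1608.02515, 2016.
3. Joseph Cheriyan, Santosh Vempala, and Adrian Vetta. Network design via iterative rounding of setpair relaxations. *Combinatorica*, 26:255–275, 2006.
4. Vašek Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.
5. Lisa Fleischer, Kamal Jain, and David P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *Journal of Computer and System Sciences*, 72:838–867, 2006.
6. András Frank, Tamás Király, and Matthias Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131:373–383, 2003.
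7. Kamal Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.
8. David R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24:383–413, 1999.
9. Samir Khuller and Uzi Vishkin. Biconnectivity approximations and graph carvings. *Journal of the ACM*, 41:214–235, 1994.
10. Zeev Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9(1), Article 1, 2012.
11. Prabhakar Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.
12. Aravind Srinivasan. New approaches to covering and packing problems. In *Proc. Symposium on Discrete Algorithms*, pages 567–576, 2001.
13. Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. Symposium on Theory of Computing*, pages 453–461, 2001.
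14. Toshimasa Watanabe and Akira Nakamura. Edge-connectivity augmentation problems. *Journal of Computer and System Sciences*, 35:96–144, 1987.
15. Laurence A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
16. Liang Zhao, Hiroshi Nagamochi, and Toshihide Ibaraki. A primal-dual approximation algorithm for the survivable network design problem in hypergraphs. *Discrete Applied Mathematics*, 126:275–289, 2003.
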